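# Doubly Exponential Width and EXPSPACE-Completeness in Synthesizing Binarized Neural Networks from BLTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binarized neural networks (BNNs) are cheap to deploy, and it is attractive to derive them from formal specifications. Tao et al. introduced the temporal logic BLTL for this purpose, with an automata-theoretic procedure that chooses the architecture before training. The procedure treats each block as an arbitrary Boolean function. We determine the cost of insisting on actual binarized neurons when the architecture is unknown. Our formulas are quantifier-free, their exponents are unary, and ill-typed comparisons count as false. We show that the existence of a BNN model is EXPSPACE-complete, and that the worst-case width needed by a realizable formula of size $s$ is $2^{2^{\Theta(s)}}$. The formulas witnessing the lower bound have models of constant width when blocks are arbitrary. That bound also holds for real weights and any monotone activation. Finally, for two blocks on $n$ input bits, a list of $2^{O(n)}$ labels and hidden-layer fairness constraints can force BNN width $2^{2^{\Omega(n)}}$, although arbitrary blocks need one hidden bit.

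## 1 Introduction

Neural networks increasingly run on small devices and in settings where mistakes are costly. Binarization addresses the first concern by restricting weights and activations to two values. Synthesis addresses the second by building the network from a specification.

Tao, Liu, Song, Liang, Wang and Zhu [18] combine the two. Their logic BLTL reads a network as a word whose letters are its blocks. A tableau search and an SMT solver find a depth, layer widths and partial input–output tables for the blocks. The blocks are then trained to fit the tables.

The search requires only that each table describe a function. A block of a BNN, however, consists of threshold neurons with weights $\pm1$. This raises two questions. How far can the widths accepted by the search be from those that a BNN needs? And can the search be made exact at a moderate cost?

We answer both questions in the worst case. Call a formula *realizable* if some BNN, of any architecture, satisfies it. Quantifiers are expanded, exponents are unary unless stated otherwise, and a comparison of ill-typed terms is false. Our contributions are as follows.

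- **Width.** We give realizable formulas of size $O(k)$ that have constant-width models with arbitrary blocks, but whose BNN models all have width at least $2^{2^k}$ (Theorem 1). The bound holds for real weights and any monotone activation. It therefore also applies to the multi-bit networks proposed as future work in [18]. Conversely, width $2^{2^{O(s)}}$ suffices for every realizable formula of size $s$ (Theorem 2).
- **Complexity.** Realizability is EXPSPACE-complete, and 2EXPSPACE-complete with binary exponents (Theorem 3). Hardness needs only equalities and disequalities, with no fixed functions. Hence no procedure running in polynomial space is both sound and complete for BNNs.
- **Two blocks.** A large gap occurs even without temporal operators. Exponentially many labels and hidden-layer fairness pairs on $n+1$ input bits can force BNN width $2^{2^{\Omega(n)}}$. Width $2^{O(n2^n)}$ suffices for every realizable specification of this form (Theorem 4).

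The main idea is that BLTL compares layers coordinate by coordinate. The $j$-th neurons of successive layers can therefore be made to act as one process. A neuron cannot compute exclusive-or, and this one limitation lets equalities impose an arbitrary program on every process. A disequality demands that some process be in a given state. The width is then at least the number of processes demanded.

**Related Work.** Most complexity results for quantized networks concern a given network. Reachability is NP-complete for BNNs [7] and for fixed-precision networks [1]. It is PSPACE-hard with bit-vector specifications and succinctly given precision [10,1]. Myrisiotis [15] classifies synthesis problems for ReLU networks whose parameters come from a given multiset. We know of no earlier complexity classification or width bound for BLTL realizability by binarized neurons.

LTL with equality and order constraints on integer variables is PSPACE-complete [5]. With one first-order variable, or one S5 modality, LTL becomes EXPSPACE-complete [8,11]. Our track systems are a variant of the latter logic. The tiling reduction follows the ideas of [8,11], and the upper bound adapts quasimodels [12]. That binary delays cost a further exponential is familiar from [2]. What is new is that neurons supply the first-order variable to a logic that has none, and that this describes their power up to matching bounds.

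Our gadget combines the exclusive-or obstruction [13] with definability arguments in the style of Schaefer [16]. Bounds on threshold weights go back to [14], and Håstad [9] showed that they are essentially tight. The two-block example uses Beigel's ODD-MAX-BIT function [3], laid along a path of the kind studied as circuit codes [17].

**Outline.** Section 2 fixes the model. Section 3 proves the width lower bound. Section 4 gives the matching upper bound and settles the complexity. Section 5 treats two blocks, and Section 6 concludes. Three proofs appear in the appendix.

## 2 Preliminaries

Let $\mathbb B=\{0,1\}$. We write $[A]$ for the truth value of $A$ and $\operatorname{dist}$ for Hamming distance.

**Networks.** A *neuron* is a map $\boldsymbol x\mapsto\sigma(\boldsymbol u\cdot\boldsymbol x-\theta)$, where $\boldsymbol u,\theta$ are real and $\sigma$ is non-decreasing. It is a *threshold neuron* if $\sigma(z)=[z\ge0]$, and *binarized* if moreover all weights are $\pm1$. Binarized neurons are what a linear layer, batch normalization and binarization compute together.

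On Boolean inputs, the binarized neurons are exactly the maps $\boldsymbol x\mapsto[\operatorname{dist}(\boldsymbol x,\boldsymbol c)\le\rho]$ with $\boldsymbol c$ Boolean and $\rho\in\mathbb Z$. They include the constants and the indicators of single points.

A *network* is a nonempty sequence of blocks $f_0,\dots,f_{n-1}$, where $f_i$ maps layer $i$, of width $\ell_i$, to layer $i+1$. Its width is $\max_i\ell_i$. We distinguish three kinds.

- In an *abstract network*, the blocks are arbitrary Boolean functions. These are the objects searched in [18].
- In a *BNN*, each output coordinate of each block is a binarized neuron. As in [18], the last block is treated like the others.
- In a *monotone-activation network*, layers are real-valued and each output coordinate is a neuron. Every BNN is of this kind.

**BLTL.** We follow the semantics of [18, Section 3]. Terms are given by $\boldsymbol t::=\boldsymbol b\mid g(\boldsymbol t)\mid\rhd\boldsymbol t$, where $\boldsymbol b$ is a Boolean vector and $g$ is a fixed Boolean function. The notation $\rhd^k$ stands for $k$ copies of $\rhd$. The value of a term at layer $\lambda$ is
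$$
\mathrm{val}_\lambda(\boldsymbol b)=\boldsymbol b,\qquad
\mathrm{val}_{\lambda+1}(g(\boldsymbol t))=g(\mathrm{val}_\lambda(\boldsymbol t)),\qquad
\mathrm{val}_{\lambda+1}(\rhd\boldsymbol t)=f_\lambda(\mathrm{val}_\lambda(\boldsymbol t)).
$$
For $\lambda\ge n$, the block $f_\lambda$ is the identity $I$, which applies to every width. Only constants have a value at layer $0$. A function applied to an argument of the wrong width has no value.

At position $i$, a term $\boldsymbol t$ denotes $\mathrm{val}_{i+\mathsf{slen}(\boldsymbol t)}(\boldsymbol t)$, where $\mathsf{slen}(\boldsymbol t)$ counts its function symbols and copies of $\rhd$. For example, $\rhd^k\boldsymbol b$ denotes $f_{i+k-1}\circ\dots\circ f_i(\boldsymbol b)$.

A *literal* is $\boldsymbol t_1\sim\boldsymbol t_2$ or its negation, where ${\sim}\in\{=,\le,\ge,<,>\}$ is read coordinatewise. Formulas are built from literals with Boolean connectives and the temporal operators of LTL on the positions $0,\dots,n-1$. They are always read in negation normal form. The operator $\mathsf X$ requires a next position.

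In [18], widths are assumed compatible, and a block must be applicable to the constraints that a tableau node asserts. Accordingly, we let a literal hold only if both sides have values of the same width. A disjunction may thus hold while one of its disjuncts is ill-typed. Section 5 does not depend on this convention.

The *size* of a formula counts its symbols, the bits of its constants, and the tables or circuits of its fixed functions.

We need the classical bound on threshold weights [14] in the following form.

**Lemma 1.** *On any set of at most $N$ Boolean points, a threshold neuron agrees with one whose weights are integers of absolute value at most $N!$, at most $N$ of them nonzero.*

*Proof.* Assume the set is nonempty. Require $\boldsymbol u\cdot\boldsymbol x-\theta\ge0$ at the accepted points and $\boldsymbol u\cdot\boldsymbol x-\theta\le-1$ at the others. By scaling, this system is feasible. Its matrix has some rank $r\le N$. Keep $r$ independent columns and set the other unknowns to zero. The remaining polyhedron is nonempty and has a vertex. By Cramer's rule, its coordinates are quotients of $r\times r$ determinants with entries $0,\pm1$, over a common denominator. Multiply by the absolute value of that denominator. ∎

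## 3 From Tilings to BLTL

In this section we simulate systems of synchronous processes by BLTL formulas. We then use these systems to describe tilings.

### 3.1 Track Systems

A *track system* $\mathcal S$ has a finite nonempty set $V$ of variables, a delay $\delta_x\ge1$ for each $x\in V$, and three conditions $\mathit{Init}$, $\mathit{Step}$ and $\mathit{Fin}$. Each condition is a Boolean combination of *sentences* $\exists\beta$, where $\beta$ is a propositional formula over $V$ and a primed copy $V'$. We write $\forall\beta$ for $\neg\exists\neg\beta$, and $k$ for the largest delay.

A *track* assigns a bit $x(t)$ to each $x\in V$ and $t\in\mathbb N$. At time $t$, the symbols $x$ and $x'$ denote $x(t)$ and $x(t+\delta_x)$. A set of tracks satisfies $\exists\beta$ at time $t$ if one of them satisfies $\beta$ then.

A *solution* is a finite nonempty set of tracks and a time $T\ge k$ such that $\mathit{Init}$ holds at time $0$, $\mathit{Step}$ holds at times $0,\dots,T$, and $\mathit{Fin}$ holds at time $T$.

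### 3.2 Programming a Neuron with Equalities

Fix $\mathcal S$. For each sentence $\exists\beta$, take a separate NAND circuit for $\beta$, with inputs $V\cup V'$ and an output gate $z_\beta$. Also add a gate $\mathrm{NAND}(y,y)$ for each input $y$. The *signals* are the inputs, the gates, and three further symbols $\mathsf{lo},\mathsf{hi},\mathsf{go}$.

A *valuation* $\nu$ assigns real numbers to signals. The constraint $y\in\langle y_1,\dots,y_j\rangle$ says that $\min_i\nu(y_i)\le\nu(y)\le\max_i\nu(y_i)$. We impose $z_\beta\in\langle\mathsf{lo},\mathsf{hi}\rangle$ for each sentence. For each gate $y=\mathrm{NAND}(y_1,y_2)$ we impose
$$
\mathsf{hi}\in\langle\mathsf{lo},y,y_1\rangle,\qquad
\mathsf{hi}\in\langle\mathsf{lo},y,y_2\rangle,\qquad
\mathsf{lo}\in\langle\mathsf{hi},y,y_1,y_2\rangle. \tag{1}
$$

We then repeatedly replace a constraint $y\in\langle y_1,\dots,y_j\rangle$ with $j>2$ by $y\in\langle y_1,\hat y\rangle$ and $\hat y\in\langle y_2,\dots,y_j\rangle$, where $\hat y$ is a new signal. The new constraints imply the old one. A Boolean valuation satisfying the old one extends to the new ones: give $\hat y$ the value of $y_2$ if $\nu(y)=\nu(y_1)$, and that of $y$ otherwise.

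Call $\nu$ *live* if $\nu(\mathsf{lo})\ne\nu(\mathsf{hi})$. When $\nu(\mathsf{lo})<\nu(\mathsf{hi})$, a signal is *true* if its value is at least $\nu(\mathsf{hi})$, and *false* if it is at most $\nu(\mathsf{lo})$. When $\nu(\mathsf{lo})>\nu(\mathsf{hi})$, reverse these inequalities.

**Lemma 2.** *Let $\nu$ satisfy the constraints. If $\nu$ is live, every input is true or false. Moreover, $\nu(z_\beta)\ne\nu(\mathsf{lo})$ if and only if $\nu$ is live and its inputs satisfy $\beta$. Conversely, any Boolean values of $\mathsf{lo},\mathsf{hi},\mathsf{go}$ and the inputs extend to a Boolean valuation satisfying the constraints.*

*Proof.* For live $\nu$, (1) says that one of $y,y_1$ is true, one of $y,y_2$ is true, and one of $y,y_1,y_2$ is false. The extra gates therefore make every input true or false. By induction, every gate has its correct truth value. The constraint on $z_\beta$ then makes its value $\nu(\mathsf{hi})$ or $\nu(\mathsf{lo})$ accordingly. If $\nu$ is not live, the same constraint gives $\nu(z_\beta)=\nu(\mathsf{lo})$.

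For the converse, evaluate the gates if $\mathsf{lo}$ and $\mathsf{hi}$ have different values. Otherwise give every gate the value of $\mathsf{lo}$. ∎

Now take one coordinate for each signal and five for each constraint, $d$ in all. Let $\boldsymbol e_y\in\mathbb B^d$ be the unit vector of the signal $y$. For a constraint $y\in\langle y_1,y_2\rangle$ and $a,b\in\mathbb B$, let $\boldsymbol p_{ab}$ equal $(1,a,a,b,b)$ on its five coordinates and zero elsewhere. Let $\mathit{Tie}$ be the conjunction, over all constraints, of
$$
\rhd\boldsymbol p_{00}=\rhd\boldsymbol e_y,\qquad
\rhd\boldsymbol p_{11}=\rhd\boldsymbol e_y,\qquad
\rhd\boldsymbol p_{10}=\rhd\boldsymbol e_{y_1},\qquad
\rhd\boldsymbol p_{01}=\rhd\boldsymbol e_{y_2}.
$$
A block satisfies $\mathit{Tie}$ exactly when each of its neurons does. The valuation of a neuron $h$ is $y\mapsto h(\boldsymbol e_y)$.

**Lemma 3.** *If a neuron satisfies $\mathit{Tie}$, its valuation satisfies the constraints. Every Boolean valuation satisfying the constraints is the valuation of a binarized neuron that satisfies $\mathit{Tie}$.*

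*Proof.* Let $h=\sigma\circ A$ with $A$ affine, and fix a constraint. Since $\boldsymbol p_{00}+\boldsymbol p_{11}=\boldsymbol p_{10}+\boldsymbol p_{01}$, the map $A$ has the same mean $\mu$ on both pairs. Monotonicity and the first two equalities give $\sigma(\mu)=h(\boldsymbol e_y)$. One of $A(\boldsymbol p_{10})$ and $A(\boldsymbol p_{01})$ is at most $\mu$, and the other is at least $\mu$. Hence $h(\boldsymbol e_y)$ lies between $h(\boldsymbol e_{y_1})$ and $h(\boldsymbol e_{y_2})$.

Conversely, given $\nu$, use threshold $0$ and weight $2\nu(y)-1$ on the coordinate of each signal $y$. For a constraint $y\in\langle y_1,y_2\rangle$, put $o=2\nu(y)-1$ and use the weights

- $(o,-o,-o,o,o)$ if $\nu(y_1)\ne\nu(y)$;
- $(o,o,o,-o,-o)$ if $\nu(y_2)\ne\nu(y)$;
- $(o,1,-1,1,-1)$ otherwise.

The constraint makes these cases exclusive. The sums at $\boldsymbol p_{00},\boldsymbol p_{11},\boldsymbol p_{10},\boldsymbol p_{01}$ are respectively $(o,o,-o,3o)$, $(o,o,3o,-o)$ and $(o,o,o,o)$, as required. ∎

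### 3.3 Formula Construction

Time $t$ is represented by three blocks. The block $f_{3t}$ marks the phase. The block $f_{3t+1}$ maps $\mathbb B^d$ into a layer of unspecified width, whose live coordinates are the tracks. The block $f_{3t+2}$ returns to width $d$.

For a condition $C$, obtain $C^*$ by replacing each sentence $\exists\beta$ with $\rhd\boldsymbol e_{z_\beta}\ne\rhd\boldsymbol e_{\mathsf{lo}}$. Let $E$ be one of the conjuncts of $\mathit{Tie}$ of the form $\rhd\boldsymbol p_{00}=\rhd\boldsymbol e_{\mathsf{hi}}$. With $K=V\cup\{\mathsf{lo},\mathsf{hi}\}$, define
$$
\begin{aligned}
\mathit{Keep}&=\mathit{Tie}\wedge\bigwedge_{y\in K}(\rhd^3\boldsymbol e_y=\boldsymbol e_y)\wedge\bigwedge_{y\in\{\mathsf{lo},\mathsf{hi}\}}(\rhd\boldsymbol e_y=\rhd^4\boldsymbol e_y)\wedge\bigwedge_{x\in V}(\rhd\boldsymbol e_{x'}=\rhd^{3\delta_x+1}\boldsymbol e_x),\\
\mathit{Start}&=\mathit{Init}^*\wedge(\rhd^{3k}\boldsymbol e_{\mathsf{go}}\ne\rhd^{3k}\boldsymbol e_{\mathsf{lo}}),\\
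\mathit{Mid}&=\mathit{Keep}\wedge\mathit{Step}^*\wedge(\rhd^3\boldsymbol e_{\mathsf{go}}=\boldsymbol e_{\mathsf{go}}),\\
\mathit{Last}&=\mathit{Keep}\wedge\mathit{Step}^*\wedge\mathit{Fin}^*\wedge(\rhd\boldsymbol e_{\mathsf{go}}=\rhd\boldsymbol e_{\mathsf{lo}}),\\
\mathit{Ph}&=\neg E\wedge\mathsf XE,\\
\varphi_{\mathcal S}&=\mathit{Ph}\wedge\mathsf X\mathit{Start}\wedge\Big(\big(E\vee\mathsf X\neg E\vee(\mathsf X\mathit{Mid}\wedge\mathsf{XXX}\mathit{Ph})\big)\ \mathsf U\ (\mathit{Ph}\wedge\mathsf X\mathit{Last})\Big).
\end{aligned}
$$
This formula is computable in polynomial time when delays and exponents are both unary or both binary. The delays affect only the exponents, which are at most $3k+1$.

**Proposition 1.**

1. *If $\varphi_{\mathcal S}$ has a monotone-activation model of width $w$, then $\mathcal S$ has a solution with at most $w$ tracks.*
2. *If $\mathcal S$ has a solution, then $\varphi_{\mathcal S}$ has a BNN model, and also an abstract model of width $d$.*

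See Appendix A.1 for the proof.

### 3.4 The Width Lower Bound

A *tile system* consists of a finite set $\Gamma$, relations $R_h,R_v\subseteq\Gamma^2$, and tiles $\gamma_{\rm in},\gamma_{\rm fin}$. A *$2^k$-tiling* is a sequence $\gamma_0,\dots,\gamma_{M-1}$, arranged in full rows of length $2^k$, such that

- $\gamma_0=\gamma_{\rm in}$ and $\gamma_{M-1}=\gamma_{\rm fin}$;
- $(\gamma_i,\gamma_{i+1})\in R_h$ whenever the two cells lie in the same row;
- $(\gamma_i,\gamma_{i+2^k})\in R_v$ whenever $i+2^k<M$.

Given a tile system and $k\ge1$, the existence of such a tiling is EXPSPACE-complete for unary $k$ and 2EXPSPACE-complete for binary $k$. Both facts come from the standard encoding of machines with $2^k$ tape cells [6].

We describe these tilings by a track system. The variables $u,m,c,p$ have delay $k$. The variables $a,v,r,q,b$ and $h_\gamma,g_\gamma$ for $\gamma\in\Gamma$ have delay $1$.

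Informally, $m$ divides time into frames of length $k$, one for each cell. During a frame, $c$ spells the column number and $p$ spells a fixed address of the track. The variable $q$ records whether they agree. The variables $h_\gamma$ and $g_\gamma$ record that the tile $\gamma$ is forbidden horizontally or vertically.

Put $\mathit{chk}=m\wedge\neg a$ and
$$
\beta_\gamma=\neg h_\gamma\wedge\Big(\neg r\to\bigwedge_{(\gamma,\eta)\notin R_h}h'_\eta\Big)\wedge\Big(q\to\Big(\neg g_\gamma\wedge\bigwedge_{(\gamma,\eta)\notin R_v}g'_\eta\Big)\Big).
$$
Let $\mathit{Init}=\forall(a\wedge u'\wedge\bigwedge_{\eta\ne\gamma_{\rm in}}h_\eta)$ and $\mathit{Fin}=\forall(\mathit{chk}\wedge r\wedge\beta_{\gamma_{\rm fin}})$. The condition $\mathit{Step}$ requires every track to satisfy
$$\neg a',\qquad u\to v,\qquad v'\to v,\qquad v'\to((m\leftrightarrow a)\wedge\neg c),\tag{2}$$
$$m'\leftrightarrow m,\qquad c'\leftrightarrow(c\oplus(m\vee r)),\qquad r'\leftrightarrow(c\wedge(m\vee r)),\tag{3}$$
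$$p'\leftrightarrow p,\qquad q'\leftrightarrow((m\vee q)\wedge(p\leftrightarrow c)),\tag{4}$$
$$b\to b',\qquad(h_\eta\wedge\neg\mathit{chk})\to h'_\eta,\qquad(g_\eta\wedge\neg(\mathit{chk}\wedge q))\to g'_\eta\quad(\eta\in\Gamma).\tag{5}$$
It also contains the three conjuncts
$$\exists(\mathit{chk}\to q),\qquad\exists(\neg b\wedge b'),\qquad\bigvee_{\gamma\in\Gamma}\forall(\mathit{chk}\to\beta_\gamma).\tag{6}$$

**Proposition 2.** *This system has a solution if a $2^k$-tiling exists. A solution with $w$ tracks yields a $2^k$-tiling with fewer than $w$ cells.*

See Appendix A.2 for the proof.

**Theorem 1.** *There are realizable formulas $\varphi_k$, $k\ge1$, of size $O(k)$ with the following properties.*

1. *They use only $=$ and $\ne$, contain no fixed functions, and differ only in their exponents.*
2. *They have abstract models of a width independent of $k$.*
3. *Every monotone-activation model of $\varphi_k$, and hence every BNN model, has width at least $2^{2^k}$.*

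*Proof.* We use a fixed tile system that counts in binary. A tile has four bits $(\mathit{left},\mathit{first},\mathit{bit},\mathit{carry})$, subject to $\mathit{left}\to\mathit{carry}$ and $\mathit{first}\to\neg\mathit{bit}$. Its right neighbour has the same $\mathit{first}$, and has carry $\mathit{bit}\wedge\mathit{carry}$. Its neighbour in the next row has the same $\mathit{left}$, and has bit $\mathit{bit}\oplus\mathit{carry}$. Let $\gamma_{\rm in}=(1,1,0,1)$ and $\gamma_{\rm fin}=(0,0,1,1)$.

The first row spells zero, each row adds one to the previous row, and the last row is all ones. So $2^k$-tilings exist, and each has at least $2^{2^k}$ rows. Let $\varphi_k=\varphi_{\mathcal S}$ for the associated track system. Only its delays depend on $k$, so $d$ is constant and the size is $O(k)$. Propositions 1 and 2 give the remaining claims. ∎

## 4 Exact BNN Synthesis

We now show that Theorem 1 is optimal up to a constant in the top exponent. This section covers all formulas, including those with order comparisons and fixed functions.

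Fix $\varphi$ of size $s$. In each literal, wrap the side of smaller $\mathsf{slen}$ in copies of $I$ until both sides have the same $\mathsf{slen}$. This preserves meaning. The truth of a literal at position $i$ now depends only on the values at one layer, with index between $i$ and $i+s$. Let $\Theta$ be the resulting set of subterms, and let $N=|\Theta|\le2s$.

### 4.1 Relaxing the Wide Layers

Call a vector or a layer *short* if its width is at most $s$, and *long* otherwise. Constants are short, as are the arguments and results of the original fixed functions.

A *relaxed network* consists of threshold neurons and meets two conditions. All its long layers have one common width $w>s$, and all neurons that read a short layer are binarized. If no layer is long, $w>s$ is arbitrary.

**Lemma 4.** *If $\varphi$ is realizable, it has a relaxed model. A relaxed model with common width $w$ yields a BNN model of width at most $2\,N!\,w$.*

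*Proof.* Repeating all coordinates of two vectors equally often preserves every comparison between them, and its negation.

Given a BNN model, stretch every long layer in this way to the least common multiple of the long widths. Neurons reading such a layer put weight zero on the added copies. Every true literal stays true, so $\varphi$ still holds.

Given a relaxed model, note that a neuron reading a long layer $\lambda$ matters only on the at most $N$ values $\mathrm{val}_\lambda(\boldsymbol t)$, $\boldsymbol t\in\Theta$. By Lemma 1, we may give it integer weights $u_j$ with $|u_j|\le N!$. Repeat every coordinate of every long layer $2\,N!$ times. Write $2u_j$ as a sum of $2\,N!$ signs, put these signs on the copies of coordinate $j$, and double the threshold. The result is a BNN satisfying the same literals. ∎

### 4.2 Automata Construction

The *profile* of layer $\lambda$ of a relaxed network records:

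- the width of the layer if it is short, and otherwise the word "long" (put $\ell_\lambda=\ell_n$ for $\lambda>n$);
- for each $\boldsymbol t\in\Theta$, whether $\mathrm{val}_\lambda(\boldsymbol t)$ is undefined, long or short, and in the last case the value itself;
- the set $C$ of *columns* of the $w$ coordinates.

Here the column of coordinate $j$ maps each term with a long value to the $j$-th bit of that value. If no value is long, $C$ contains only the empty column. Since $|C|\le2^N$, a profile takes $2^{O(s)}$ bits. It determines all comparisons between the values at that layer.

Now consider any two records $P,P'$ of this form, with nonempty column sets $C,C'$. Let $D$ consist of the terms $\boldsymbol t$ with $\rhd\boldsymbol t\in\Theta$ whose value in $P$ has the width of the layer. There is a *block step* from $P$ to $P'$ if the following hold.

1. The entries in $P'$ of constants and of terms $g(\boldsymbol t)$ and $I(\boldsymbol t)$ are those dictated by $P$. A term $\rhd\boldsymbol t$ is defined in $P'$ exactly when $\boldsymbol t\in D$, and then it has the layer width of $P'$.
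2. Some relation $J\subseteq C\times C'$ projects onto both $C$ and $C'$, and satisfies $c'(I(\boldsymbol t))=c(\boldsymbol t)$ for all $(c,c')\in J$ and all $I(\boldsymbol t)\in\Theta$ with $\boldsymbol t$ long in $P$.
3. Every output pattern is computable, in the following sense.

An *output pattern* is the map $D\to\mathbb B$ that reads off the bits of the terms $\rhd\boldsymbol t$. It reads them in one coordinate if the new layer is short, and in one column of $C'$ if it is long. If the old layer is short, a binarized neuron must compute the pattern from the recorded values. If the old layer is long, a threshold neuron must compute it from the vectors $(c(\boldsymbol t))_{c\in C}$.

An *idle step* copies the layer width, treats $\rhd$ as $I$ in conditions 1 and 2, and omits condition 3. A *run* starts from a record in which only the constants are defined, with their own values. It takes $n\ge1$ block steps and then $s$ idle steps.

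**Lemma 5.** *The profiles of layers $0,\dots,n+s$ of a relaxed network form a run. Every run with $L$ steps arises in this way from a relaxed network with $w\le(L+1)2^N+s$.*

*Proof.* For the first claim, let $J$ pair the two successive columns of each coordinate.

For the second, fix the relations $J$ along the run. Their projections are onto, so each column of each record lies on a $J$-path through the whole run. Choose one such path for every record and column, and add $s$ copies of one of them. These $w$ paths index the coordinates of long vectors. At every layer they display exactly the recorded set of columns.

For each output coordinate of a block, take the neuron supplied by condition 3. If it reads a long layer, put its weight for a column $c$ on one path through $c$, and zero on the other paths through $c$. By induction on the layer, conditions 1–3 show that all terms have their recorded entries and that each coordinate follows its path. ∎

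**Theorem 2.** *Every realizable formula of size $s$ has a BNN model of width $2^{2^{O(s)}}$. Realizability is decidable in space $2^{O(s)}$.*

*Proof.* Regard the literals as propositions, and take the usual nondeterministic automaton with $2^{O(s)}$ states for LTL on finite words [4]. We build a larger automaton that guesses a run. With each block step, it guesses the set of literals true at that position and feeds the set to the LTL automaton. It remembers the last $s+1$ guesses and checks each literal against the record that determines it. It accepts after the $s$ idle steps if the LTL automaton accepts.

By Lemmas 4 and 5, there is an accepting path exactly when $\varphi$ is realizable. A state takes $2^{O(s)}$ bits. A transition can be checked in space $2^{O(s)}$, by enumerating relations and sign vectors and by linear programming. Savitch's theorem gives the space bound. A shortest accepting path has length $2^{2^{O(s)}}$, and the same two lemmas give the width bound. ∎

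**Theorem 3.** *Realizability is EXPSPACE-complete with unary exponents and 2EXPSPACE-complete with binary exponents. Hardness holds for formulas with only $=$ and $\ne$ and no fixed functions.*

*Proof.* The upper bounds follow from Theorem 2, after expanding binary exponents. By Propositions 1 and 2, the formula built from a tile system and $k$ is realizable exactly when a $2^k$-tiling exists. ∎

By the space hierarchy theorem, realizability is not in PSPACE. In particular, an on-the-fly search over states of polynomial size, with polynomial-size difference-logic queries for its transitions, cannot be exact for BNNs.

## 5 Fairness in a Two-Block Network

The experiments in [18] use pairs of inputs that differ in a sensitive attribute, and BLTL can impose such constraints on internal blocks. We show that this alone can make the width very large.

Write inputs as $(a,\boldsymbol z)\in\mathbb B\times\mathbb B^n$, where $a$ is sensitive. A *fair-sample formula* is a conjunction of constraints of the forms
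$$
\rhd(0,\boldsymbol z)=\rhd(1,\boldsymbol z)\qquad\text{and}\qquad\rhd^2(a,\boldsymbol z)=y\quad(y\in\mathbb B).
$$

**Theorem 4.** *Every realizable fair-sample formula has a two-block BNN model with $\ell_1\le2^{O(n2^n)}$. For all large $n$, there is a realizable fair-sample formula with $O(2^n)$ constraints that has an abstract model with $\ell_1=1$, while all its BNN models have $\ell_1\ge2^{2^{\Omega(n)}}$.*

For comparison, a disjunction of point indicators computes any labelling at width at most $2^{n+1}$. So the large width comes from imposing fairness on the hidden layer. We do not optimize constants.

### 5.1 The Sample

Let $L=300$, $r=6L$ and $\Lambda=26L$. Take $n$ large enough that $m=\lfloor(n-r-1)/\Lambda\rfloor\ge1$. Let $G_0,\dots,G_{2^m-1}$ be a Gray code of $\mathbb B^m$.

For $0\le t\le\Lambda(2^m-1)$, let $\pi_t\in\mathbb B^n$ consist of the words $G_{\lfloor(t+i)/\Lambda\rfloor}$ for $0\le i<\Lambda$, followed by zeros. The last $r+1$ coordinates are always zero, and we call them *spare*. The $\Lambda$ words advance in rotation. Hence $\operatorname{dist}(\pi_t,\pi_{t'})=|t-t'|$ if $|t-t'|\le\Lambda$, and the distance is at least $\Lambda$ otherwise.

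Put $M=13(2^m-1)$ and define the *centres* $\boldsymbol c_j=\pi_{2Lj}$ for $0\le j\le M$. Write $S(\boldsymbol c,\rho)$ for the Hamming sphere of radius $\rho$, and let $U=\bigcup_jS(\boldsymbol c_j,r)$.

**Lemma 6.** *If $0\le\rho\le n/2$ is an integer and $S(\boldsymbol c,\rho)\subseteq U$, then $\rho<145$ or $(\boldsymbol c,\rho)=(\boldsymbol c_j,r)$ for some $j$.*

See Appendix A.3 for the proof. Call a nonempty set $P\subseteq\{1,\dots,M-1\}$ *local* if $\max P-\min P\le5$.

**Lemma 7.** *For every local $P$ there is a point $\boldsymbol z_P$ at distance $5L$ from $\boldsymbol c_j$ for $j\in P$, and at distance at least $7L$ from all other centres.*

*Proof.* Choose $i$ with $P\subseteq\{i,\dots,i+5\}\subseteq\{1,\dots,M-1\}$. The path from $\boldsymbol c_{i-1}$ to $\boldsymbol c_{i+6}$ flips seven disjoint groups of $2L$ coordinates. Group $j$ is flipped between $\boldsymbol c_j$ and $\boldsymbol c_{j+1}$.

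Obtain $\boldsymbol z_P$ from $\boldsymbol c_{i-1}$ by flipping $b_j=L(1+[j+1\in P]-[j\in P])$ coordinates of each group $j$. These numbers sum to $7L$. Passing from $\boldsymbol c_j$ to $\boldsymbol c_{j+1}$ changes the distance to $\boldsymbol z_P$ by $2L-2b_j$. Hence
$$\operatorname{dist}(\boldsymbol z_P,\boldsymbol c_j)=7L-2L[j\in P]\qquad(i-1\le j\le i+6).$$
Any other centre is at distance at least $16L$ from $\boldsymbol c_{i-1}$ or from $\boldsymbol c_{i+6}$, and so at distance at least $9L$ from $\boldsymbol z_P$. ∎

In particular, the points $\boldsymbol z_P$ are distinct and lie at distance at least $L$ from $U$. Define
$$
\psi_n=\bigwedge_{\boldsymbol z\notin U}\big(\rhd(0,\boldsymbol z)=\rhd(1,\boldsymbol z)\big)\ \wedge\bigwedge_{P\text{ local}}\big(\rhd^2(0,\boldsymbol z_P)=[\max P\text{ is even}]\big).
$$

### 5.2 Proof of Theorem 4

*Upper bound.* Take a BNN model and apply Lemma 1 to the neuron $f_1$, on the at most $N=2^{n+1}$ outputs of $f_0$. Keep $|u_j|$ copies of hidden neuron $j$, each with output weight $\operatorname{sign}(u_j)$. If all $u_j$ vanish, or there are no labels, keep one hidden neuron and use a constant output. Deleting and copying hidden neurons preserves the fairness constraints. The new hidden width is at most $N\cdot N!$.

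*Fair neurons.* Consider a binarized neuron with centre $(a_0,\boldsymbol c)$ and radius $\rho$. It agrees on $(0,\boldsymbol z)$ and $(1,\boldsymbol z)$ exactly when $\operatorname{dist}(\boldsymbol z,\boldsymbol c)\ne\rho$, and its value is then $[\operatorname{dist}(\boldsymbol z,\boldsymbol c)<\rho]$. So it meets the fairness constraints of $\psi_n$ exactly when $S(\boldsymbol c,\rho)\subseteq U$.

*Models.* In an abstract model, $f_0$ can ignore the sensitive bit and output the label, with $f_1$ the identity.

For a BNN model, take $2^j$ copies of the neuron with centre $(0,\boldsymbol c_j)$ and radius $r$, for each $j$. Give them output weight $(-1)^j$ and use threshold $0$. The sum at $(0,\boldsymbol z_P)$ is $\sum_{j\in P}(-2)^j$, whose sign is that of its last term.

*Lower bound.* Consider a nonconstant neuron of $f_0$ in any BNN model, so that $0\le\rho\le n$. Replacing $(\boldsymbol c,\rho)$ by the antipode of $\boldsymbol c$ and $n-\rho$ keeps the sphere and complements the values off it. Up to complementation, we may therefore assume $\rho\le n/2$ and apply Lemma 6.

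If $\rho<145$, no $\boldsymbol z_P$ lies inside the sphere, since it would be within $290<L$ of $U$. Otherwise the value at $\boldsymbol z_P$ is $[j\in P]$ for some $j$. On the labelled points, every hidden neuron is thus a constant, $[j\in P]$ or $1-[j\in P]$.

Collecting the output weights gives integers $u_j$ with $\sum_j|u_j|\le\ell_1$, and a number $\theta$, such that for every local $P$,
$$\sum_{j\in P}u_j\ge\theta\iff\max P\text{ is even}.$$
Put $\alpha_j=(-1)^ju_j$. Comparing $\{j-1,j\}$ with $\{j-1\}$ gives $\alpha_j\ge1$ for $2\le j<M$. Comparing $\{j-5,j-3,j-1,j\}$ with $\{j-5\}$ gives
$$\alpha_j>\alpha_{j-1}+\alpha_{j-3}\qquad(6\le j<M).$$
So $\alpha_5<\alpha_6<\cdots$, and $\alpha_j>2\alpha_{j-3}$ for $8\le j<M$. Therefore
$$\ell_1\ge\alpha_{M-1}\ge2^{(M-8)/3}=2^{2^{\Omega(n)}}.\qquad∎$$

## 6 Conclusion

For quantifier-free BLTL with unary exponents and unknown architecture, realizability by BNNs is EXPSPACE-complete, and the worst-case necessary width is $2^{2^{\Theta(s)}}$. Treating blocks as arbitrary functions can hide all of this width. Neither real weights nor other monotone activations remove the lower bound.

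These are worst-case statements, and they do not conflict with the experiments of [18]. It would be useful to identify fragments of BLTL in which abstract widths predict actual widths up to a polynomial. Theorem 4 shows that such a fragment must restrict the combination of labels with hidden-layer fairness.

## References

1. Alsmann, E., Lange, M., Sälzer, M.: The complexity of verifying feedforward neural networks in quantised settings. arXiv:2605.29537 (2026)
2. Alur, R., Henzinger, T.A.: Real-time logics: complexity and expressiveness. Inf. Comput. 104 (1993)
3. Beigel, R.: Perceptrons, PP, and the polynomial hierarchy. Comput. Complex. 4 (1994)
4. De Giacomo, G., Vardi, M.Y.: Linear temporal logic and linear dynamic logic on finite traces. In: IJCAI (2013)
5. Demri, S., D'Souza, D.: An automata-theoretic approach to constraint LTL. Inf. Comput. 205 (2007)
6. van Emde Boas, P.: The convenience of tilings. In: Complexity, Logic, and Recursion Theory. Marcel Dekker (1997)
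7. Goyal, H., Dutta, S.: Some complexity results for robustness verification for binarized neural networks. arXiv:2606.18918 (2026)
8. Halpern, J.Y., Vardi, M.Y.: The complexity of reasoning about knowledge and time. I. Lower bounds. J. Comput. Syst. Sci. 38 (1989)
9. Håstad, J.: On the size of weights for threshold gates. SIAM J. Discrete Math. 7 (1994)
10. Henzinger, T.A., Lechner, M., Žikelić, Đ.: Scalable verification of quantized neural networks. In: AAAI (2021)
11. Hodkinson, I., Kontchakov, R., Kurucz, A., Wolter, F., Zakharyaschev, M.: On the computational complexity of decidable fragments of first-order linear temporal logics. In: TIME-ICTL (2003)
12. Hodkinson, I., Wolter, F., Zakharyaschev, M.: Decidable fragments of first-order temporal logics. Ann. Pure Appl. Logic 106 (2000)
13. Minsky, M., Papert, S.: Perceptrons. MIT Press (1969)
14. Muroga, S., Toda, I., Takasu, S.: Theory of majority decision elements. J. Franklin Inst. 271 (1961)
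15. Myrisiotis, D.: The complexity of ReLU network synthesis from a parameter multiset. arXiv:2611.04074 (2026)
16. Schaefer, T.J.: The complexity of satisfiability problems. In: STOC (1978)
17. Singleton, R.C.: Generalized snake-in-the-box codes. IEEE Trans. Electron. Comput. 15 (1966)
18. Tao, Y., Liu, W., Song, F., Liang, Z., Wang, J., Zhu, H.: An automata-theoretic approach to synthesizing binarized neural networks. arXiv:2307.15907 (2023)

## A Appendix

### A.1 Proof of Proposition 1

**Part 1.** Take a monotone-activation model, and let $j$ be a position witnessing the until formula.

*Alignment.* If $\mathit{Ph}$ holds at $i<j$, then $E$ and $\mathsf X\neg E$ both fail at $i$. So $\mathit{Mid}$ holds at $i+1$ and $\mathit{Ph}$ holds at $i+3$. Thus $\mathit{Ph}$ holds at all multiples of $3$ up to $j+2$. It also holds at $j$, and it cannot hold at two adjacent positions. Hence $j=3T$ for some $T$. We have $\mathit{Mid}$ at $3t+1$ for $t<T$, and $\mathit{Last}$ at $3T+1$.

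*Duration.* Starting from layer $1$, the vectors $\boldsymbol e_{\mathsf{go}}$ and $\boldsymbol e_{\mathsf{lo}}$ arrive unchanged at layer $3T+1$. The block $f_{3T+1}$ then merges them. By $\mathit{Start}$, they are still distinct after $f_{3k}$. So $T\ge k$.

*Tracks.* By $\mathit{Keep}$, the vectors $f_{3t+1}(\boldsymbol e_{\mathsf{lo}})$ and $f_{3t+1}(\boldsymbol e_{\mathsf{hi}})$ do not depend on $t\le T$. In particular, the layers $3t+2$ have a common width, which is at most $w$. The two vectors differ, because the next two blocks recover $\boldsymbol e_{\mathsf{lo}}$ and $\boldsymbol e_{\mathsf{hi}}$ from them.

Let $\nu_{i,t}$ be the valuation of the $i$-th neuron of $f_{3t+1}$. It satisfies the constraints by Lemma 3. Whether it is live depends only on $i$, and some $i$ is live. If $t+\delta_x\le T$, then $\mathit{Keep}$ also gives
$$f_{3t+1}(\boldsymbol e_{x'})=f_{3(t+\delta_x)+1}(\boldsymbol e_x).\tag{7}$$

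For each live $i$, define a track as follows. For $t\le T$, let $x(t)$ and $x(t+\delta_x)$ be the truth values of $x$ and $x'$ under $\nu_{i,t}$. These definitions are consistent by (7). Set all remaining bits to zero.

By Lemma 2, the literal $\rhd\boldsymbol e_{z_\beta}\ne\rhd\boldsymbol e_{\mathsf{lo}}$ holds at $3t+1$ exactly when one of these tracks satisfies $\beta$ at time $t$. The literal is well-typed, so its negation holds otherwise. Hence the tracks and $T$ form a solution.

**Part 2.** Given a solution, we define $f_{3t},f_{3t+1},f_{3t+2}$ for $0\le t\le T+k$. The layers $3t$, $3t+1$ and $3t+3$ have width $d$.

The output coordinate $y\in K\cup\{\mathsf{go}\}$ of $f_{3t}$ is the indicator of $\boldsymbol e_y$. Its other output coordinates are zero. This block fixes those unit vectors and sends every $\boldsymbol p_{00}$ to zero. So $\neg E$ holds at $3t$.

The neurons of $f_{3t+1}$ come from Lemmas 2 and 3, in the same order for all $t$. Among the inputs and $\mathsf{lo},\mathsf{hi},\mathsf{go}$, any signal not mentioned below has value $0$.

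- For each track there is a neuron with $\mathsf{hi}=1$, whose inputs are those of the track at time $t$.
- For each $x\in V$ there is a neuron with $x=x'=1$.
- One last neuron has $\mathsf{go}=[t<T]$.

Only the neurons of the first kind are live. So each sentence has the same truth value as in the solution.

Let $K_t=K\cup\{\mathsf{go}\}$ for $t<T$, and $K_t=K$ otherwise. The vectors $f_{3t+1}(\boldsymbol e_y)$, $y\in K_t$, are distinct. Indeed, a track neuron separates $\mathsf{lo}$ from $\mathsf{hi}$, and each other signal in $K_t$ has a neuron of its own. Let the output coordinate $y\in K_t$ of $f_{3t+2}$ be the indicator of $f_{3t+1}(\boldsymbol e_y)$, and let its other output coordinates be zero. Then $\rhd^3\boldsymbol e_y=\boldsymbol e_y$ holds at $3t+1$ for $y\in K_t$ and $t\le T$.

By construction, (7) holds for all $t\le T$, and the images of $\boldsymbol e_{\mathsf{lo}}$ and $\boldsymbol e_{\mathsf{hi}}$ do not depend on $t$. This gives $\mathit{Keep}$. Both $\boldsymbol e_{\mathsf{go}}$ and $\boldsymbol e_{\mathsf{lo}}$ are sent to zero by $f_{3T+1}$. Since $T\ge k$, they are returned unchanged by $f_{3k}\circ\dots\circ f_1$.

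Therefore $\mathit{Start}$ holds at $1$, $\mathit{Mid}$ holds at $3t+1$ for $t<T$, and $\mathit{Last}$ holds at $3T+1$. Also, $\mathit{Ph}$ holds at each position $3t$. Before position $3T$, the left operand of the until holds through its third disjunct at $3t$, through $E$ at $3t+1$, and through $\mathsf X\neg E$ at $3t+2$. So this BNN satisfies $\varphi_{\mathcal S}$.

For the abstract model, keep $f_{3t}$ and let $f_{3t+2}$ be the identity on $\mathbb B^d$. Define $f_{3t+1}:\mathbb B^d\to\mathbb B^d$ as follows.

- It fixes $\boldsymbol e_y$ for $y\in K_t$ and sends $\boldsymbol e_{x'}$ to $\boldsymbol e_x$.
- It sends $\boldsymbol e_{z_\beta}$ to $\boldsymbol e_{\mathsf{hi}}$ if the solution satisfies $\exists\beta$ at time $t$.
- It sends each $\boldsymbol p_{ab}$ to the image of the one signal vector to which $\mathit{Tie}$ links it.
- It sends every other vector to $\boldsymbol e_{\mathsf{lo}}$.

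All the literals used above still hold, and the width is $d$. ∎

### A.2 Proof of Proposition 2

*From a solution to a tiling.* Consider any track of a solution, at times up to $T$. By $\mathit{Init}$ and (2), $a$ holds only at time $0$, and $u(k)=1$. Since $T\ge k$, (2) gives $v(t)=1$ for all $t\le k$. Hence $m(t)=[t=0]$ and $c(t)=0$ for $t<k$.

By (3), $m$ holds exactly at the multiples of $k$. Call the times $ik,\dots,ik+k-1$ *frame $i$*, and call $(i+1)k$ *checkpoint $i$*. Then $\mathit{chk}$ holds exactly at the checkpoints.

The formulas (3) implement binary increment with carry $m\vee r$. So in frame $i$ the variable $c$ spells $i\bmod2^k$, least significant bit first. At checkpoint $i$, the variable $r$ holds exactly when $i\equiv-1\pmod{2^k}$. By (4), $p$ spells the same address in every frame, and $q$ holds at checkpoint $i$ exactly when that address is $i\bmod2^k$.

By $\mathit{Fin}$, we have $T=Mk$ for a positive multiple $M$ of $2^k$. By (6), for each $i<M$ there is a tile $\gamma_i$ such that all tracks satisfy $\beta_{\gamma_i}$ at checkpoint $i$. By $\mathit{Fin}$, we may choose $\gamma_{M-1}=\gamma_{\rm fin}$. We check the other three requirements using (5).

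- The bits $h_\eta$ set by $\mathit{Init}$ persist to checkpoint $0$. Hence $\gamma_0=\gamma_{\rm in}$.
- Suppose cell $i$ does not end a row and $(\gamma_i,\eta)\notin R_h$. Then $h_\eta$ holds just after checkpoint $i$ and persists to checkpoint $i+1$. Hence $\gamma_{i+1}\ne\eta$.
- Suppose $i+2^k<M$ and $(\gamma_i,\eta)\notin R_v$. By (6), some track satisfies $q$ at checkpoint $i$. On that track, $g_\eta$ holds just afterwards. It persists until $\mathit{chk}\wedge q$ next holds, which is at checkpoint $i+2^k$. Hence $\gamma_{i+2^k}\ne\eta$.

So the $\gamma_i$ form a tiling. By (5), each track satisfies $\neg b\wedge b'$ at most once during $0,\dots,T$. By (6), some track does so at each of these times. Therefore $w\ge T+1>M$.

*From a tiling to a solution.* Given a tiling with $M$ cells, put $T=Mk$. Take one track for each address in $\mathbb B^k$ and each $t_0\in\{0,\dots,T\}$, with $b(t)=[t>t_0]$. Set $u(t)=v(t)=[t\le k]$, and let $a,m,c,p$ behave as described above. Define $r$ and $q$ by (3) and (4), starting from zero.

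Make $h_\eta$ and $g_\eta$ true only where this is forced by $\mathit{Init}$, by (5), or by the primed variables of $\beta_{\gamma_i}$ at checkpoint $i$. Then at checkpoint $i$, the bit $h_\eta$ holds only if $\eta$ is excluded by the initial tile condition or by the left neighbour. If $q$ holds there, $g_\eta$ holds only if $\eta$ is excluded by cell $i-2^k$. So every track satisfies $\beta_{\gamma_i}$ at checkpoint $i$. The other conditions hold by construction. ∎

### A.3 Proof of Lemma 6

Let $Q$ be the set of spare coordinates at which $\boldsymbol c$ is zero. Suppose $\rho\ge|Q|$. Flip $Q$ together with $\rho-|Q|$ non-spare coordinates, which is possible because $\rho\le n/2\le n-r-1$. The resulting point of $S(\boldsymbol c,\rho)$ has $r+1$ spare ones, so it lies outside $U$. This contradiction shows that $\rho<|Q|\le r+1$.

Only centres within distance $2r$ of $\boldsymbol c$ can therefore have spheres that meet $S(\boldsymbol c,\rho)$. Call them *relevant*. There is at least one. Their mutual distances are at most $24L<\Lambda$, so their indices differ by at most $12$. Hence there are at most $13$.

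For a relevant $\boldsymbol c_j$, let $A_j$ be the set of coordinates where it differs from $\boldsymbol c$, and put $t_j=(|A_j|+\rho-r)/2$. Flipping a set $X$ of $\rho$ coordinates of $\boldsymbol c$ gives a point of $S(\boldsymbol c_j,r)$ exactly when $|X\cap A_j|=t_j$.

Choose a relevant index $*$ with $|A_*|$ least. For every other relevant $j$, we have $|A_j\mathbin{\triangle}A_*|\ge2L$ and $|A_j|\ge|A_*|$. Hence $|A_j\setminus A_*|\ge L$.

Suppose that $\rho\ge145$ and $(\boldsymbol c,\rho)\ne(\boldsymbol c_*,r)$. The second assumption means that $A_*\ne\emptyset$ or $t_*\ne0$. So there is a set $X_0\subseteq A_*$ with $|X_0|\le1$ and $|X_0|\ne t_*$.

Build $X_0\subseteq X_1\subseteq\dots\subseteq X_{12}$ by adding, at each step, a new element of $A_j\setminus A_*$ for every relevant $j\ne*$. This is possible because all these sets have at most $145<L$ elements.

Along this chain, $|X_i\cap A_*|$ never equals $t_*$. For each of the at most $12$ other relevant $j$, the number $|X_i\cap A_j|$ strictly increases, so it equals $t_j$ at most once. Thus one of the $13$ sets avoids all these equations.

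Extend that set to size $\rho$ with elements of $Q$, which belong to no $A_j$. Flipping the extended set gives a point of $S(\boldsymbol c,\rho)$ outside $U$, a contradiction. ∎
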